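# Small Eluder Dimension Is Typical

Claude

*Autonomous unpublished manuscript*

## Abstract

The eluder dimension controls the regret of optimistic algorithms for bandits and reinforcement learning, but the known bounds that are polynomial in the dimension rest on some form of linearity. We give a general bound that needs none. For a function class drawn from a Gaussian distribution, we consider the rank of its *covariance* in place of the rank of the class. When this covariance rank is small, the eluder dimension is with high probability at most the metric entropy of the parameters and inputs, up to logarithmic factors. For product covariances our bound is tight.

Two consequences follow. A typical smooth class with $d$ parameters and $d$ inputs has eluder dimension $\tilde\Theta(d)$, although approximating it by a generalized linear model requires dimension $e^{\Omega(d)}$. And deep ReLU networks of polynomial width on $\mathbb R^n$, restricted to a random $p$-dimensional subspace of weights, have eluder dimension $\tilde O((p+n)\cdot\mathrm{depth})$, although the class of single ReLU units has exponential eluder dimension.

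## 1 Introduction

Russo and Van Roy [RV13] defined the **eluder dimension** to measure how long a function class can keep surprising a learner. It is now a standard assumption in bandits and reinforcement learning (RL) with general function approximation. The value of that assumption depends on which classes satisfy it, and the original examples were finite domains and generalized linear models (GLMs).

Li, Kamath, Foster and Srebro [LKFS22] asked whether there is anything else. They showed that parities have small eluder dimension and exponential rank as a GLM. Parities, however, are linear over $\mathbb F_2$, and this is what the proof uses. They also showed that a single ReLU unit has exponential eluder dimension. These results leave a basic question open.

> **Question 1.** Is small eluder dimension a rare property that reflects hidden linear structure, or does it hold for typical nonlinear classes?

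If it is rare, then eluder-based theory is largely a theory of linear models. If it is typical, then the existing regret bounds already cover a wide range of nonlinear models.

We show that it is typical. We draw the entire table $(f_\theta(x))_{\theta,x}$ of a class from a Gaussian distribution, as happens in any model with a random linear output layer. The table is drawn once. An adversary then sees it and chooses the eluder sequence, so our bounds concern the usual worst-case quantity. The one structural requirement is that the covariance have low rank, in a sense defined in Section 3. This holds for many distributions whose samples have exponential rank.

### 1.1 Main contributions

In Section 4 we prove the general bound. Write $H$ for the entropy of the parameters and inputs, and $K$ for the covariance rank.

1. With high probability, the eluder dimension at scale $\varepsilon$ is at most $H\cdot\mathrm{poly}(K,\log(H/\varepsilon))$ (Theorem 2).
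2. For product covariances it is $O(H\log(H/\varepsilon))$, and this is tight. This covers $f_\theta(x)=\langle a(\theta),G\,b(x)\rangle$ for a Gaussian matrix $G$ and *arbitrary* bounded feature maps $a,b$.

In Section 5 we apply it.

3. A smooth random class with $d$ parameters has eluder dimension $\tilde\Theta(d)$, and no GLM of dimension $e^{o(d)}$ approximates it. Sums of $s$ of its members have eluder dimension $\tilde O(sd)$ (Theorem 5).
4. Random sections of wide deep ReLU networks have eluder dimension nearly linear in the number of free parameters and inputs. The bound is polylogarithmic in the width, while the rank grows polynomially with it (Theorem 6). The upper bound also holds for random ensembles of any bounded Lipschitz architecture (Theorem 7).

### 1.2 Related work

**Bounds on eluder dimension.** The bounds for GLMs are from [RV13, OV14]. Their dependence on the link is studied in [BAR+25], and kernel classes in [HKLL21]. The bound for parities appears in [LKFS22, Thm. 6] and [MWC20], and the ReLU lower bound in [LKFS22, Thm. 7] and [DYM21]. The bound for networks in [ZN22] uses a covering number of the domain, whereas ours uses its logarithm.

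Hanneke [Han24] proved that a binary class $\mathcal F$ has eluder dimension at least $\log_2|\mathcal F|$, with an analogue for covering numbers. Hanneke and Shaeiri [HS26] strengthened the binary bound under bounded VC dimension. Entropy is thus a lower bound for every class, and our theorem is a converse for typical classes whose inputs have entropy comparable to their parameters.

**Neural and smoothed bandits.** Analyses such as [ZLG20] linearize a wide network and pay for the effective dimension of its tangent kernel. We do not linearize. Training in a random subspace of weights was proposed in [LFLY18] and used for bandits, experimentally, in [DKM22]. Smoothed analyses of linear bandits [KMR+18, SWB20] add fresh noise to the contexts in every round, while our contexts are unrestricted.

**Notions of rank.** For a finite table, covariance rank is the Kronecker rank of the covariance matrix [VP93]. We know of no earlier connection to exploration. Our overall plan, a very small failure probability followed by a union bound, is familiar from compressed sensing [BDDW08]. Our rank lower bounds count sign patterns, as in [AFR85, LKFS22].

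## 2 Eluder dimension and monotone rank

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences. Logarithms are natural unless indicated, $\|\cdot\|$ is the Euclidean or operator norm, and $\mathbb B^d$ is the unit ball.

**Definition 1 ([RV13]).** For $\mathcal F\subseteq(\mathcal X\to\mathbb R)$, the **eluder dimension** $\mathsf{Edim}(\mathcal F,\varepsilon)$ is the largest $m$ for which there are $\varepsilon'\ge\varepsilon$, points $x_i\in\mathcal X$ and functions $f_i,f_i'\in\mathcal F$ such that, for all $i\in[m]$,
$$f_i(x_i)-f_i'(x_i)>\varepsilon'\qquad\text{and}\qquad\sum_{j<i}\big(f_i(x_j)-f_i'(x_j)\big)^2\le\varepsilon'^2 .$$

The centered eluder dimension and the star number of [FRSX21, LKFS22] are never larger, so our upper bounds apply to them too.

**Definition 2.** The **monotone rank** $\mathsf{mrk}(\mathcal F,\varepsilon)$ is the least $d$ for which there are a nondecreasing $\sigma:\mathbb R\to\mathbb R$ and maps $w,\phi$ into $\mathbb R^d$ with $|f(x)-\sigma(\langle w(f),\phi(x)\rangle)|\le\varepsilon$ for all $f,x$.

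This is at most the $\sigma$-rank of [LKFS22] for every monotone $\sigma$, since it allows error and has no norm constraints. To pass from finite to infinite classes, we use the following notion.

**Definition 3.** A class $\mathcal F'$ on $\mathcal X'$ is **$\eta$-covered** by a class $\mathcal F$ on $\mathcal X$ if there are maps $f\mapsto\bar f\in\mathcal F$ and $x\mapsto\bar x\in\mathcal X$ with $|f(x)-\bar f(\bar x)|\le\eta$ for all $f\in\mathcal F'$ and $x\in\mathcal X'$.

## 3 Covariance rank

**Definition 4.** A **Gaussian class** is a random class $\mathcal F=\{f_\theta:\theta\in\Theta\}$ on $\mathcal X$ whose values $f_\theta(x)$ are jointly Gaussian, centered, and of variance at most $1$. Its **covariance rank** $\mathsf{crk}(\mathcal F,\eta)$ is the least $K$ for which there are maps $\alpha:\Theta^2\to\mathbb R^K$ and $\psi:\mathcal X^2\to\mathbb R^K$ with
$$\big|\,\mathbb E[f_\theta(x)f_{\theta'}(x')]-\langle\alpha(\theta,\theta'),\psi(x,x')\rangle\,\big|\le\eta\qquad\text{for all }\theta,\theta',x,x'.$$

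No norm or positivity condition is placed on $\alpha$ and $\psi$.

**Examples.**

1. **Linear classes.** A fixed $[-1,1]$-valued class of rank $d$, multiplied by one standard Gaussian, has covariance rank at most $d^2$.
2. **Product covariances.** We say that $\mathcal F$ has *product covariance* if the covariance is $U(\theta,\theta')V(x,x')$ for positive semidefinite kernels with diagonals at most $1$. Then $K=1$. An instance is $\langle a(\theta),G\,b(x)\rangle$, where $a,b$ are fixed maps into unit balls of any dimension and $G$ has independent standard Gaussian entries.
3. **Sums.** Let $\mathcal F^{(s)}=\{\sum_{i\le s}c_if_{\theta_i}:\|c\|_1\le1\}$. By bilinearity, $\mathsf{crk}(\mathcal F^{(s)},\eta)\le\mathsf{crk}(\mathcal F,\eta)$. Product covariance is also preserved.
4. **Isotropic covariances.** The next result shows that covariance rank is small when the parameters enter only through their inner product. The inputs may enter in any way.

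**Proposition 1.** *Let $\Theta$ consist of unit vectors. Suppose the covariance is $\sum_{j\ge0}\langle\theta,\theta'\rangle^jV_j(x,x')$, where the $V_j$ are positive semidefinite kernels with $\sum_jV_j(x,x)\le1$ and $\sum_jjV_j(x,x)\le R^2$ for some $R\ge1$. Then $\mathsf{crk}(\mathcal F,\eta)\le C\log^2(R/\eta)$ for $\eta\le1/2$.*

*Proof.* Since $2|V_j(x,x')|\le V_j(x,x)+V_j(x',x')$, dropping the terms $j>J=2R^2/\eta$ costs at most $\eta/2$. It therefore suffices to approximate the matrix $(t^j)$, for $t\in[-1,1]$ and $j\le J$, entrywise within $\eta/2$. We use the dyadic splitting of fast Laplace transforms [Rok88].

Treat $j=0$ separately, and group the other $j$ by parity and by the interval $[2^i,2^{i+1})$ containing them. Within a group the sign of $t^j$ depends only on $t$. Also $|t|^j=e^{-yz}$, where $y=-2^i\log|t|$ and $z=j/2^i\in[1,2)$. Put $\Lambda=\log(2/\eta)$. If $y>\Lambda$, approximate by $0$. Otherwise use the first $k=\lceil2e^2\Lambda\rceil$ Taylor terms, with error at most $(2\Lambda)^k/k!\le e^{-k}\le\eta/2$. There are $O(\log J)$ groups, each of rank at most $k$. ∎

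## 4 Eluder dimension versus covariance rank

**Theorem 2.** *Let $\mathcal F$ be a Gaussian class with $\Theta$ and $\mathcal X$ finite. Let $\varepsilon,\delta\in(0,1/2]$, let $H\ge\max\{1,\log(|\Theta||\mathcal X|/\delta)\}$, and let $m,K$ be positive integers. Suppose that either*

*(i) $\mathsf{crk}(\mathcal F,\varepsilon^2/m^5)\le K$ and $m\ge C\,H\,K^7\log^8(m/\varepsilon)$, or*

*(ii) $\mathcal F$ has product covariance and $m\ge C\,H\log(m/\varepsilon)$.*

*Then with probability at least $1-\delta$, every class $\mathcal F'$ that is $(\varepsilon/m)$-covered by $\mathcal F$ satisfies $\mathsf{Edim}(\mathcal F',\varepsilon)<m$.*

The proof is in Appendix B. Call a square matrix $M$ **$\rho$-eluding** if, for all $i$,
$$M_{ii}\ge\rho\qquad\text{and}\qquad\sum_{j<i}M_{ij}^2\le36\rho^2 .$$
There are at most $e^{2mH}$ candidate eluder sequences of length $m$, and each gives a Gaussian matrix. The main step is to show that any one of these matrices is eluding with probability exponentially small in $m^2$.

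**Proposition 3.** *Let $M$ be a centered Gaussian $m\times m$ matrix whose covariance is a sum of $K$ Kronecker products. Suppose its entries have variance at most $\beta$, where $\beta\ge2$, and put $L=\lceil\log_2(m^3\beta)\rceil$. If $m\ge400K^2L^4$, then*
$$\Pr[M\text{ is }1\text{-eluding}]\le\exp\Big(-\frac{c\,m^2}{K^7L^8}\Big).$$

For independent identically distributed entries this is easy. The difficulty is that the adversary can cluster the parameters and inputs at many scales, which makes the entries strongly dependent.

The proof, in Appendix A, cuts $M$ into blocks. If a block below the diagonal has many directions of large variance, it is very unlikely to be as small as required. Otherwise we delete the few such directions. The remaining *variances* form a matrix of rank at most $K$, and the eluder bound for linear classes, applied to that matrix, gives a diagonal block of small variance. Such a block is very unlikely to have a large trace. We implement the deletion with triangular matrices, so the uncontrolled entries above the diagonal never enter the trace.

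**Both entropies are needed.** Consider a vector of $m$ or $m+1$ independent standard Gaussians. With probability at least $e^{-Cm}$, a prescribed coordinate lies in $[4\sqrt m,5\sqrt m]$ and the others lie in $[-1,1]$. The same bound holds for all coordinates lying in $[-1,1]$.

Now take an independent Gaussian table with $m$ points and $e^{C'm}$ functions, or with $m+1$ functions and $e^{C'm}$ points. With probability at least $1-e^{-m}$, it contains $f_0,\dots,f_m$ and $x_1,\dots,x_m$ such that $\Delta_{ij}=f_i(x_j)-f_0(x_j)$ satisfies
$$3\sqrt m\le\Delta_{ii}\le6\sqrt m,\qquad|\Delta_{ij}|\le2\quad(i\ne j).\tag{1}$$
This is an eluder sequence of length $m$ at scale $2\sqrt m$.

**Part (ii) is tight.** Take the first of these tables and set $f_{(\theta,k)}(x,l)=4^{-k}4^{l-L}f_\theta(x)$ for $0\le k,l\le L$. The covariance is a product, and $H=O(m+\log L)$. Concatenate the sequences (1) at levels $k=l=0,\dots,L$. In units of $4^{-2L}$, each squared diagonal entry is at least $9m$, and the earlier squares sum to at most $4m+40m/15<7m$. Hence $\mathsf{Edim}(\mathcal F,4^{-L})\ge m(L+1)$. This matches the theorem whenever $\log m\le L\le e^m$.

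**The other hypotheses are needed.** A $d\times d$ diagonal table with independent Gaussian diagonal has $H=O(\log d)$, $K=d$ and eluder dimension $\Omega(d)$. So the dependence on $K$ must be at least linear. Gaussianity cannot simply be dropped either. An identity table with randomly permuted rows and columns and a random global sign has covariance of rank at most $2$, and eluder dimension at least $d-1$.

## 5 Nonlinear classes with small eluder dimension

To show that our examples are far from GLMs, we use the following bound, proved in Appendix C.

**Proposition 4.** *Let $\mathcal F$ be a Gaussian class with $|\Theta|=|\mathcal X|=q\ge C$. Suppose its $q^2$ values have covariance $\succeq\lambda^2I$, where $\lambda\ge q^{-1/2}$. Then $\mathsf{mrk}(\mathcal F,\lambda/10)\ge cq/\log q$ with probability at least $1-e^{-q}$.*

### 5.1 A smooth separation

**Theorem 5.** *Let $\mathcal F$ be the Gaussian class with $\Theta=\mathcal X=[0,1]^d$, smooth sample paths, and covariance $\exp(-\|\theta-\theta'\|^2-\|x-x'\|^2)$. For $d\ge C$, the following hold with probability at least $1-e^{-cd}$.*

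*(i) For all $\varepsilon\le1/2$, $\quad cd\le\mathsf{Edim}(\mathcal F,\varepsilon)\le Cd\log^2(d/\varepsilon)$.*

*(ii) For all $\varepsilon\le1/2$ and $s\ge1$, $\quad\mathsf{Edim}(\mathcal F^{(s)},\varepsilon)\le Csd\log^2(sd/\varepsilon)$.*

*(iii) $\mathsf{mrk}(\mathcal F,1/10)\ge e^{cd}$.*

*Proof.* Each partial derivative of $f_\theta(x)$ is a Gaussian field of variance $2$, whose increments have standard deviation at most $C$ times the distance. By Dudley's inequality and Gaussian concentration [Ver18], $f$ is $Cd^2$-Lipschitz with probability at least $1-e^{-d}$.

Fix $s$ and $\varepsilon=2^{-k}$, and let $m=\lceil C'sd\log^2(sd/\varepsilon)\rceil$. On the Lipschitz event, $\mathcal F^{(s)}$ is $(\varepsilon/m)$-covered by its restriction to fixed grids of log-cardinality $O(sd\log(m/\varepsilon))$. For large $C'$, Theorem 2(ii) applies with $\delta=2^{-ksd}$. A union bound over $k,s\ge1$ gives the upper bounds.

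For the lower bounds, the Gilbert–Varshamov bound gives $q=\lfloor e^{d/10}\rfloor$ vertices of the cube at pairwise Hamming distance at least $d/4$. Use them as both parameters and inputs. The covariance $\Sigma$ of this table satisfies $\|\Sigma-I\|_F\le q^2e^{-d/4}\le e^{-d/20}$. By Pinsker's inequality, the table is within total variation $e^{-d/20}$ of an independent one. Now apply (1), and Proposition 4 with $\lambda=1$. ∎

Part (ii) describes a two-layer network with $s$ copies of a generic neuron, in which *all* $s(d+1)$ parameters are free. GLMs have no such closure property. For $\sigma(z)=\max\{z,z/2\}$ we have $\sigma(z)+\sigma(-z)/2=\frac34\mathsf{relu}(z)$, so two units already give exponential eluder dimension.

Since $\mathcal F$ also has metric entropy $\tilde O(d)$, the optimistic algorithm of [RV13] has regret $\tilde O(d\sqrt T)$ on it, for arbitrary action sets. This is the rate for linear bandits in dimension $d$.

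### 5.2 Neural networks

Consider ReLU networks on $\mathbb B^n$ with $\ell\ge1$ hidden layers of width $N$. Restrict the weights of all layers to a random $p$-dimensional subspace, by setting $W_l(\theta)=\sum_{k\le p}\theta_kG_{l,k}$ for matrices $G_{l,k}$ with independent standard Gaussian entries. Define
$$h_0=x,\qquad h_l=\sqrt{2/N}\;\mathsf{relu}\big(W_l(\theta)h_{l-1}\big),\qquad f_\theta(x)=\tfrac12W_{\ell+1}(\theta)h_\ell\in\mathbb R,$$
and let $\mathcal F^{\rm net}=\{f_\theta:\theta\in\mathbb B^p\}$. Each unit vector $\theta$ gives a standard random initialization, and orthogonal vectors give independent networks. The class is therefore not confined to a neighborhood in which the network can be linearized.

**Theorem 6.** *Let $\varepsilon,\delta\in(0,1/2]$ and $H=(p+n)\ell\log N+\log(1/\delta)$.*

*(i) If $N\ge(H/\varepsilon)^C$, then $\mathsf{Edim}(\mathcal F^{\rm net},\varepsilon)\le CH\log^{22}(H/\varepsilon)$ with probability at least $1-\delta$.*

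*(ii) Let $q=\lfloor\min\{N^{1/10},e^{c\min(p,n)}\}\rfloor$. If $q$ exceeds a constant depending on $\ell$, then $\mathsf{mrk}(\mathcal F^{\rm net},\log^{-2}q)\ge cq/\log q$ with probability at least $1-2e^{-q}$.*

For example, fix the depth and take $p=n=d$ and $\varepsilon=d^{-2}$. For every large constant $A$, width $d^A$ gives eluder dimension $\tilde O(d)$ and monotone rank $\tilde\Omega(d^{A/10})$. Width $e^d$ gives $\tilde O(d^2)$ against $e^{\Omega(d)}$.

The upper bound is not specific to ReLU networks. Let $\Phi:\mathbb R^D\times\mathbb B^n\to[-1,1]$ be *any* $R$-Lipschitz function of weights and inputs, with $R\ge1$. For unit $\theta\in\mathbb R^p$, put
$$f_\theta(x)=N^{-1/2}\sum_{k\le N}g_k\,\Phi(G_k\theta,x),$$
where the $g_k$ and the entries of $G_k\in\mathbb R^{D\times p}$ are independent standard Gaussians. Call this class $\mathcal F^\Phi$.

**Theorem 7.** *Let $\varepsilon,\delta\in(0,1/2]$ and $H=(p+n)\log(RDN)+\log(1/\delta)$. If $N\ge(H/\varepsilon)^C$, then $\mathsf{Edim}(\mathcal F^\Phi,\varepsilon)\le CH\log^{22}(RH/\varepsilon)$ with probability at least $1-\delta$.*

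Both theorems are proved in Appendix D.

### 5.3 Back to explicit classes?

Our classes are easy to sample, but we do not know how to certify that a given sample has small eluder dimension. Some restriction on the weights is unavoidable, since unrestricted ReLU networks contain the single unit. Our results say nothing about subspaces chosen by training, or about computational efficiency. We also expect that the exponents in Theorem 2(i) can be lowered considerably, and leave open whether the dependence on $K$ is linear.

## A Proof of Proposition 3

For a centered Gaussian matrix $M$, let $\Sigma(M)$ be the covariance of its entries, and put
$$\nu(M)=\max_{\|u\|=\|v\|=1}\operatorname{Var}(u^\top Mv).$$
Say that $M$ has covariance rank at most $K$ if $\Sigma(M)=\sum_{k\le K}U_k\otimes V_k$, where $U_k$ acts on row indices and $V_k$ on column indices. This property passes to $PMQ$ for fixed matrices $P,Q$. Moreover, for any vectors $u_a,v_b$,
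$$W_{ab}=\operatorname{Var}(u_a^\top Mv_b)=\sum_k(u_a^\top U_ku_a)(v_b^\top V_kv_b)\quad\text{defines a matrix of rank at most }K.\tag{2}$$

For $a_i\ge0$ and independent standard Gaussians $g_i$, [LM00, Lemma 1] states that $\Pr[\sum a_i(g_i^2-1)\le-2\|a\|_2\sqrt t]\le e^{-t}$. Since $\|a\|_2^2\le\|a\|_1\|a\|_\infty$, it follows that
$$\Pr\Big[\|M\|_F^2\le\tfrac12\operatorname{tr}\Sigma(M)\Big]\le\exp\Big(-\frac{\operatorname{tr}\Sigma(M)}{16\|\Sigma(M)\|}\Big).\tag{3}$$

**Lemma 8.** *If $M$ has covariance rank at most $K$, then $\|\Sigma(M)\|\le K\nu(M)$.*

*Proof.* Put $\Psi(A)=\sum_k\langle A,U_k\rangle V_k$. For unit vectors,
$$v^\top\Psi(uu'^\top)v'=\operatorname{Cov}(u^\top Mv,\,u'^\top Mv')\le\nu(M).$$
Hence $\|\Psi(A)\|\le\nu(M)\|A\|_*$, where $\|\cdot\|_*$ is the nuclear norm.

By Auerbach's lemma, we may rewrite the sum so that the $U_k$ are a basis of their span, have operator norm $1$, and have coordinate functionals of norm $1$. By Hahn–Banach, these functionals have the form $\langle A_k,\cdot\rangle$ with $\|A_k\|_*\le1$. Then $V_k=\Psi(A_k)$, so $\|U_k\otimes V_k\|\le\nu(M)$ for each $k$. ∎

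**Lemma 9.** *Let $M$ be square, with covariance rank at most $K$ and $\nu(M)\le2^L\omega$. For every integer $w\ge1$, one of the following holds.*

*(a) There are subspaces $E,F$ of codimension at most $wL$ such that $\operatorname{Var}(u^\top Mv)\le\omega$ for all unit $u\in E$, $v\in F$.*

*(b) $\Pr[\|M\|_F^2\le w^2\omega/(8K)]\le\exp(-w^2/(64K^2))$.*

*Proof.* Choose unit vectors $u_t,v_t$ greedily. Let $\nu_t$ be the maximum of $\operatorname{Var}(u^\top Mv)$ over unit $u\perp u_1,\dots,u_t$ and $v\perp v_1,\dots,v_t$, and let $u_{t+1},v_{t+1}$ attain it. Set $\nu_t=0$ if no directions remain. The sequence $\nu_t$ is nonincreasing. If $\nu_{wL}\le\omega$, then (a) holds.

Otherwise $\nu_0<2^L\nu_{wL}$, so some $t\in\{0,w,\dots,(L-1)w\}$ has $\nu_{t+w}\ge\nu_t/2$. Let $Y=(u_a^\top Mv_b)_{t<a,b\le t+w}$. Then $\|Y\|_F\le\|M\|_F$ and $\nu(Y)\le\nu_t$. The variances $W_{ab}=\operatorname{Var}Y_{ab}$ lie in $[0,\nu_t]$, and $W_{aa}\ge\nu_t/2$. By (2),
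$$(w\nu_t/2)^2\le(\operatorname{tr}W)^2\le K\|W\|_F^2\le K\nu_t\sum_{a,b}W_{ab}.$$
Thus $\operatorname{tr}\Sigma(Y)\ge w^2\nu_t/(4K)$. Lemma 8 gives $\|\Sigma(Y)\|\le K\nu_t$. Since $\nu_t>\omega$, applying (3) to $Y$ gives (b). ∎

The next lemma is a form of the eluder bound for linear classes. We prove it with barycentric spanners [AK08].

**Lemma 10.** *Let $W$ be a $q\times q$ matrix of rank at most $K$, where $q=KL$. Suppose $|W_{ab}|\le2^L\omega/K$ for all $a,b$, and $|W_{ab}|\le\omega$ for $b<a$. Then $|W_{aa}|\le2K\omega$ for some $a$.*

*Proof.* We may assume $\tau=K2^{-L}\le1$. Choose columns of $W$ that form a basis of its column space of maximum volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Padding with zeros, we get $W_{ab}=\langle y_a,z_b\rangle$ with $z_b\in[-1,1]^K$ and $\|y_a\|_\infty\le\omega/\tau$.

Let $D_a$ be the largest absolute determinant of $K$ vectors from $\{\tau e_1,\dots,\tau e_K,z_1,\dots,z_a\}$. Then $D_q/D_0\le(K/\tau)^K=2^q$, so $D_a\le2D_{a-1}$ for some $a$. By Cramer's rule, $z_a$ is a combination of the $K$ vectors attaining $D_{a-1}$, with coefficients in $[-2,2]$. Each of them has inner product at most $\omega$ in absolute value with $y_a$. ∎

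**Lemma 11.** *Let $M$ be an $n\times n$ $\rho$-eluding matrix, and let $J\subseteq[n]$ have size $r\ge5n/6$. Let $A,B$ be upper triangular, with positive diagonals and norms at most $1$. If $\prod_{t\in J}A_{tt}B_{tt}\ge e^{-r/400}$, then $\sum_{t\in J}(AMB)_{tt}\ge\rho r/2$.*

*Proof.* Let $\Pi$ be the coordinate projection onto $J$, and put $T=B\Pi A$. Then $T$ is upper triangular and $\|T\|_F^2\le r$. Its diagonal equals $A_{tt}B_{tt}\in(0,1]$ on $J$ and vanishes elsewhere. As $1-z\le\log(1/z)$, we have $\sum_{t\in J}(1-T_{tt})\le r/400$. Therefore
$$\sum_{j<i}T_{ji}^2\le\sum_{t\in J}(1-T_{tt}^2)\le r/200 .$$
The sum in the statement equals $\operatorname{tr}(TM)=\sum_{j\le i}T_{ji}M_{ij}$. By Cauchy–Schwarz, it is at least
$$\rho r(1-1/400)-\sqrt{r/200}\cdot6\rho\sqrt n\ \ge\ \rho r/2.\qquad∎$$

**Proof of Proposition 3.** Set
$$q=KL,\qquad w=\Big\lfloor\frac m{400q^2L^2}\Big\rfloor\ge1,\qquad r=400qL^2w,\qquad\omega=\frac{288Kr}{w^2}.$$
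Then $qr\le m$ and $\omega\ge K/m$. Hence $\nu(M)\le m^2\beta\le2^L\omega/K$. Cut the leading $qr\times qr$ submatrix into $r\times r$ blocks $M^{ab}$.

*Step 1: blocks below the diagonal.* If $M$ is $1$-eluding, then $\|M^{ab}\|_F^2\le36r=w^2\omega/(8K)$ for all $b<a$. If one of these blocks satisfies Lemma 9(b), the probability that $M$ is $1$-eluding is at most $\exp(-w^2/(64K^2))$.

Otherwise they all satisfy Lemma 9(a). Intersect the resulting subspaces along each block row and each block column. This gives deterministic subspaces $E_a,F_b\subseteq\mathbb R^r$, of codimension at most $qwL$, such that $\operatorname{Var}(u^\top M^{ab}v)\le\omega$ for all $b<a$ and all unit $u\in E_a$, $v\in F_b$.

*Step 2: a diagonal block of small variance.* For each $a$, let the unit vectors $u_a\in E_a$ and $v_a\in F_a$ maximize $\operatorname{Var}(u^\top M^{aa}v)$. By (2), Lemma 10 applies to $W_{ab}=\operatorname{Var}(u_a^\top M^{ab}v_b)$. So for some $a$,
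$$\operatorname{Var}(u^\top M^{aa}v)\le2K\omega\qquad\text{for all unit }u\in E_a,\ v\in F_a.$$

*Step 3: its trace.* Let $P,Q$ be the orthogonal projections onto $E_a,F_a$. Cholesky factorization, in the two orders, gives upper triangular $A,B$ with positive diagonals and
$$A^\top A=P+2^{-L}(I-P),\qquad BB^\top=Q+2^{-L}(I-Q).$$
Their norms are at most $1$, and $\det A\det B\ge2^{-qwL^2}\ge e^{-r/400}$. If $M$ is $1$-eluding then so is $M^{aa}$, and Lemma 11 gives $\operatorname{tr}(AM^{aa}B)\ge r/2$.

For unit $u,v$, the vectors $A^\top u$ and $Bv$ have norm at most $1$. Their components orthogonal to $E_a$ and $F_a$ have norm at most $2^{-L/2}$. The standard deviation of $u^\top AM^{aa}Bv$ is therefore at most
$$\sqrt{2K\omega}+2\cdot2^{-L/2}\sqrt{\nu(M)}\le3\sqrt{2K\omega}.$$
By Lemma 8, $\operatorname{tr}(AM^{aa}B)$ is a centered Gaussian of variance at most $18K^2\omega r$. It reaches $r/2$ with probability at most
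$$\exp\big(-r/(144K^2\omega)\big)=\exp(-cw^2/K^3).$$

In either case the probability is at most $\exp(-cw^2/K^3)$. Since $w\ge m/(800K^2L^4)$, the proposition follows. ∎

## B Proof of Theorem 2

Taking $C$ large, we may assume $m\ge256$. A *configuration* is a sequence of at most $m$ triples $(\theta_i,\theta_i',x_i)$. Its matrix is
$$D_{ij}=\tfrac2\varepsilon\big(f_{\theta_i}(x_j)-f_{\theta_i'}(x_j)\big).$$
Call the configuration *bad* if, for some integer $k\ge0$, every matrix within Frobenius distance $1/2$ of $D$ is $2^k$-eluding. Subsequences of bad configurations are bad.

Suppose a class that is $(\varepsilon/m)$-covered by $\mathcal F$ has an eluder sequence of length $m$ at scale $\varepsilon'=t\varepsilon$, where $2^k\le t<2^{k+1}$ and $k\ge0$. Replace its functions and points by their images in $\mathcal F$ and $\mathcal X$. The resulting configuration satisfies
$$D_{ii}\ge2t-4/m,\qquad\Big(\sum_{j<i}D_{ij}^2\Big)^{1/2}\le2t+4/\sqrt m.$$
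After a perturbation of Frobenius norm at most $1/2$, these quantities are at least $t$ and at most $3t$, respectively. So the configuration is bad, and it suffices to rule out bad configurations of length $m$.

Fix a configuration, and let $Z$ be a random matrix independent of $\mathcal F$ with $\mathbb E\|Z\|_F^2\le1/8$. Markov's inequality gives $\Pr[\|Z\|_F\le1/2]\ge1/2$. Hence
$$\Pr[\text{bad}]\le2\Pr[D+Z\text{ is }2^k\text{-eluding for some }k\ge0].\tag{4}$$

**Part (i).** Fix a configuration of length $m$. The covariance $\Sigma(D)$ is entrywise within $16/m^5$ of a sum of $K$ Kronecker products. Symmetrizing that sum gives a sum $\tilde\Sigma$ of $2K$ such products with $\|\tilde\Sigma-\Sigma(D)\|\le\tau:=16/m^3$.

Let $Z$ be centered Gaussian with covariance $\tilde\Sigma+\tau I-\Sigma(D)\succeq0$. Then $\mathbb E\|Z\|_F^2\le2\tau m^2\le1/8$. The matrix $M=D+Z$ has covariance $\tilde\Sigma+\tau I\otimes I$, so its covariance rank is at most $2K+1$. Its entries have variance at most $\beta=17/\varepsilon^2$.

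Apply Proposition 3 to $2^{-k}M$ for each of the at most $m$ values of $k\ge0$ with $2^k\le m\sqrt\beta$. Any larger $k$ requires $M_{11}>m\sqrt\beta$, which has probability at most $e^{-m^2/2}$. By (4),
$$\Pr[\text{bad}]\le4m\exp\Big(-\frac{c\,m^2}{K^7\log^8(m/\varepsilon)}\Big).$$
There are at most $e^{2mH}$ configurations. For large $C$, the union bound is at most $e^{-H}\le\delta$.

**Part (ii).** Here we first pass to a short subsequence, and take the union bound only over such subsequences. For every configuration, $\Sigma(D)=U_0\otimes V_0$, where $U_0,V_0\succeq0$ have diagonals at most $16/\varepsilon^2$ and $1$. Put
$$\tau=\varepsilon^2/m^3,\qquad U=U_0+\tau I,\qquad V=V_0+\tau I.$$
Let $Z$ be centered Gaussian with covariance $U\otimes V-U_0\otimes V_0\succeq0$. Then $\mathbb E\|Z\|_F^2\le17/m\le1/8$, and $M=D+Z$ has covariance $U\otimes V$. Passing to a subsequence replaces $U$ and $V$ by principal submatrices.

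Let $\gamma=10^4$, let $s=2\lceil C'H\rceil$, and put $r=\gamma s$. Split a configuration of length $r+2s$ into consecutive parts $S,J,S'$ of sizes $s,r,s$. Call it *flat* if

- every principal $s\times s$ minor of $V_{S\cup J}$ is at most $e^s\det V_S$, and
- every principal $s\times s$ minor of $U_{J\cup S'}$ is at most $e^s\det U_{S'}$.

Flatness is a deterministic property.

*Every configuration of length $m$ has a flat subsequence.* All principal $s\times s$ minors lie in $[\tau^s,(17/\varepsilon^2)^s]$. Put $L=\lceil\log(17m^3/\varepsilon^4)\rceil$. For large $C$, the configuration contains $2L+3$ consecutive blocks of size $r$.

Add the blocks from left to right and track the largest principal $s\times s$ minor of $V$. After the first block, at most $L$ blocks multiply it by more than $e^s$. The same holds for $U$ from right to left. So some interior block $J$ does neither. Take $S$ to be a maximizer for $V$ before $J$, and $S'$ a maximizer for $U$ after $J$.

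*A flat configuration is bad with probability at most $4e^{-cs^2}$.* Let $\mu_k$ and $\mu_k^+$ be the eigenvalues of $V_S$ and $V_{S\cup J}$, in decreasing order. Interlacing gives $\mu_k^+\ge\mu_k$ for $k\le s$. The product $\mu_1^+\cdots\mu_s^+$ is at most the sum of the principal $s\times s$ minors of $V_{S\cup J}$. With $a=e^2(\gamma+1)$, flatness therefore gives
$$\prod_{k\le s}\frac{\mu_k^+}{\mu_k}\le\binom{r+s}{s}e^s\le a^s .$$
Write $\mu=\mu_{s/2}$. Every factor is at least $1$, and each of the last $s/2$ is at least $\mu_s^+/\mu$. So $\mu_s^+\le a^2\mu$. For $\lambda=\gamma a^2\mu$, it follows that
$$\log\frac{\det(I+V_{S\cup J}/\lambda)}{\det(I+V_S/\lambda)}\le\sum_{k\le s}\log\frac{\mu_k^+}{\mu_k}+\frac{r\mu_s^+}{\lambda}\le s(1+\log a)\le\frac r{400}.$$

Let $B$ be upper triangular with positive diagonal and $BB^\top=(I+V/\lambda)^{-1}$. The ratio of determinants above equals $\prod_{t\in J}B_{tt}^{-2}$. Also $\|B\|\le1$ and $B^\top VB\preceq\lambda I$.

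Define $\mu'$ and $\lambda'=\gamma a^2\mu'$ from $U_{S'}$ in the same way, and let $A$ be upper triangular with positive diagonal and $A^\top A=(I+U/\lambda')^{-1}$. The same argument, with trailing minors, gives $\prod_{t\in J}A_{tt}^{-2}\le e^{r/400}$, $\|A\|\le1$ and $AUA^\top\preceq\lambda'I$.

Thus $Y=\sum_{t\in J}(AMB)_{tt}$ is a centered Gaussian of variance at most $r\lambda\lambda'$. By Lemma 11, $Y\ge\rho r/2$ whenever $M$ is $\rho$-eluding.

On the other hand, the covariance of the block $M_{S',S}$ has at least $s^2/4$ eigenvalues that are at least $\mu\mu'$. Applying (3) to the corresponding standardized coordinates shows that $\|M_{S',S}\|_F^2\ge\mu\mu's^2/8$, except with probability $e^{-s^2/64}$. If $M$ is $\rho$-eluding, this squared norm is at most $36\rho^2s$. Outside the exceptional event, being $\rho$-eluding for any $\rho$ therefore forces
$$Y\ge\frac r2\sqrt{\frac{\mu\mu's}{288}}.$$
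This has probability at most $\exp(-s^2/(2304\gamma a^4))$. The claim now follows from (4).

There are at most $e^{2(\gamma+2)sH}$ flat configurations. For large $C'$, none is bad, except with probability $e^{-H}\le\delta$. ∎

## C Proof of Proposition 4

Let $M$ be the table and put $\varepsilon=\lambda/10$. Except with probability $2q^2e^{-q^2/2}$, all entries of $M$ lie in $[-q,q]$.

Suppose that in addition $|M_{ij}-\sigma(\langle w_i,\phi_j\rangle)|\le\varepsilon$, with $\sigma$ nondecreasing and $w_i,\phi_j\in\mathbb R^d$ for $d=\lfloor cq/\log q\rfloor$. Round $\sigma$ down to multiples of $\varepsilon$. This gives a matrix $Q$ within $2\varepsilon$ of $M$ entrywise, with entries in a fixed set of $T=O(q^{3/2})$ values. By monotonicity, there are thresholds $t_1,\dots,t_T$ such that the numbers $\langle w_i,\phi_j\rangle-t_k$ are nonzero and their signs determine $Q$.

Warren's theorem [War68] states that $P$ quadratic polynomials in $v\le P$ real variables have at most $(8eP/v)^v$ strict sign patterns. Here $P=Tq^2$ and $v=2qd+T$. For small $c$ and large $q$, there are therefore at most $e^{q^2}$ possible matrices $Q$.

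The density of $M$ is at most $(2\pi\lambda^2)^{-q^2/2}$. So $M$ lies within $2\varepsilon$ of a given $Q$ with probability at most $(0.4/\sqrt{2\pi})^{q^2}\le e^{-3q^2/2}$. A union bound completes the proof. ∎

## D Proofs of Theorems 6 and 7

Let $\kappa(t)=2\,\mathbb E[\mathsf{relu}(g)\mathsf{relu}(g')]$ for standard Gaussians with correlation $t$. By [CS09],
$$\kappa(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi},\qquad\text{so}\qquad\kappa''(t)=\frac1{\pi\sqrt{1-t^2}}.$$
Hence $\kappa(t)=\sum_k\kappa_kt^k$ with $\kappa_k\ge0$, $\kappa_1=1/2$, and $\kappa_k\ge ck^{-5/2}$ for even $k\ge2$. Also $\kappa(1)=\kappa'(1)=1$, so $\kappa$ is $1$-Lipschitz on $[-1,1]$.

For unit vectors $\theta,\theta',x,x'$, put $s=\langle\theta,\theta'\rangle$ and $t=\langle x,x'\rangle$. Define $\rho_0=t$ and $\rho_l=\kappa(s\rho_{l-1})$. Induction on the depth gives
$$s\rho_\ell=\sum_{j,k}a_{jk}s^jt^k,\qquad a_{jk}\ge0,\qquad\sum a_{jk}=1,\qquad\sum ja_{jk}=\ell+1,\qquad a_{k+\ell,k}\ge2^{1-\ell}\kappa_k.\tag{5}$$
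The last inequality comes from keeping only the linear term of $\kappa$ after the first layer.

Conditional on the hidden layers, the values $f_\theta(x)$ are centered and jointly Gaussian, with covariance $\frac14s\langle h_\ell,h_\ell'\rangle$. Here $h_l'$ denotes the hidden vectors of $(\theta',x')$. The following is a standard layer-by-layer concentration argument (cf. [DFS16]).

**Lemma 12.** *For fixed unit $\theta,\theta',x,x'$ and $0<\xi\le1/(2\ell)$, we have $|\langle h_\ell,h_\ell'\rangle-\rho_\ell|\le C\ell\xi$ with probability at least $1-6\ell e^{-cN\xi^2}$.*

*Proof.* Let $\hat\rho_l$ be the cosine of the angle between $h_l$ and $h_l'$. Given the earlier layers, the coordinates of $W_l(\theta)h_{l-1}$ and $W_l(\theta')h_{l-1}'$ form $N$ independent Gaussian pairs. Their variances are $\|h_{l-1}\|^2$ and $\|h_{l-1}'\|^2$, and their correlation is $s\hat\rho_{l-1}$. By Bernstein's inequality [Ver18], except with probability $6e^{-cN\xi^2}$, the ratios
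$$\frac{\|h_l\|^2}{\|h_{l-1}\|^2},\qquad\frac{\|h_l'\|^2}{\|h_{l-1}'\|^2},\qquad\frac{\langle h_l,h_l'\rangle}{\|h_{l-1}\|\|h_{l-1}'\|}$$
are within $\xi$ of $1$, $1$ and $\kappa(s\hat\rho_{l-1})$. If this holds in all layers, then $|\hat\rho_l-\rho_l|\le|\hat\rho_{l-1}-\rho_{l-1}|+C\xi$, and the final norms are $1\pm C\ell\xi$. ∎

**Proof of Theorem 6(i).** Let $m=\lceil C_1H\log^{22}(H/\varepsilon)\rceil$ and $\eta=\varepsilon^2/m^5$. We choose the exponent in the width condition after $C_1$. In particular, $N\ge m/\varepsilon$.

With probability at least $1-\delta/3$, all entries of the $G_{l,k}$ are at most $\sqrt N$ in absolute value. Then $(\theta,x)\mapsto f_\theta(x)$ is $N^{C\ell}$-Lipschitz. On this event, $\mathcal F^{\rm net}$ is $(\varepsilon/m)$-covered by its restriction to fixed nets $\Theta_0,\mathcal X_0$ with $\log(|\Theta_0||\mathcal X_0|)\le CH$.

Apply Lemma 12, with $\xi=c\eta/\ell$, to the normalizations of all nonzero net points. The width condition ensures $N\xi^2\ge CH$. So with probability at least $1-\delta/3$, all the conditional covariances at these normalized points are within $\eta/2$ of $s\rho_\ell/4$. In particular, the variances are at most $1$.

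By (5), Proposition 1 applies to $s\rho_\ell/4$, with $V_j=\frac14\sum_ka_{jk}t^k$ and $R^2=\ell+1\le m$. By homogeneity, undoing the normalization multiplies the covariance by $(\|\theta\|\|\theta'\|)^{\ell+1}\cdot\|x\|\|x'\|$. This increases neither the rank nor the error.

Conditional on such hidden layers, the restricted class is thus a Gaussian class whose covariance rank at accuracy $\eta$ is at most $C\log^2(m/\varepsilon)$. For large $C_1$, Theorem 2(i) applies with failure probability $\delta/3$. ∎

**Proof of Theorem 6(ii).** Choose $q$ unit parameters and $q$ unit inputs, each family with pairwise inner products in $[-1/2,1/2]$. Random unit vectors have this property with positive probability, since $q\le e^{c\min(p,n)}$.

Let $k$ be the least even integer with $2^k\ge2q^2$. On the $q^2$ pairs $(\theta,x)$, the kernel $s^{k+\ell}t^k$ has unit diagonal, and its other entries are at most $1/(2q^2)$ in absolute value. So it is $\succeq I/2$. Every term of (5) is positive semidefinite, and hence the kernel $s\rho_\ell$ is $\succeq c\,2^{-\ell}(\log q)^{-5/2}I$.

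Apply Lemma 12 with $\xi=N^{-1/4}$. Except with probability $6\ell q^4e^{-c\sqrt N}\le e^{-q}$, the conditional covariance is within $C\ell q^2N^{-1/4}\le C\ell q^{-1/2}$ of $s\rho_\ell/4$ in operator norm. For large $q$, Proposition 4 therefore applies with $\lambda=10\log^{-2}q$. ∎

**Proof of Theorem 7.** Let $m=\lceil C_1H\log^{22}(RH/\varepsilon)\rceil$ and $\eta=\varepsilon^2/m^5$. Since $\log R\le H$, the width condition ensures $N\eta^2\ge CH$.

With probability at least $1-\delta/3$, all the Gaussian entries are at most $\sqrt N$ in absolute value, and $f$ is $(RDN)^C$-Lipschitz. On this event, $\mathcal F^\Phi$ is $(\varepsilon/m)$-covered by its restriction to fixed nets of log-cardinality at most $CH$.

Conditional on the $G_k$, the class is Gaussian with covariance $N^{-1}\sum_k\Phi(G_k\theta,x)\Phi(G_k\theta',x')$. By Hoeffding's inequality, with probability at least $1-\delta/3$ this is within $\eta/2$ of its mean at all net points.

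The vectors $G_k\theta$ and $G_k\theta'$ are standard Gaussian with coordinatewise correlation $\langle\theta,\theta'\rangle$. Let $\Phi_j(x)$ be the degree-$j$ Hermite component of $\Phi(\cdot,x)$. By Mehler's formula, the mean is
$$\sum_j\langle\theta,\theta'\rangle^j\,\langle\Phi_j(x),\Phi_j(x')\rangle_{L^2}.$$
Moreover, $\sum_j\|\Phi_j(x)\|_{L^2}^2\le1$ and $\sum_jj\|\Phi_j(x)\|_{L^2}^2=\mathbb E\|\nabla_w\Phi(w,x)\|^2\le R^2$. By Proposition 1, the conditional covariance rank on the nets, at accuracy $\eta$, is at most $C\log^2(Rm/\varepsilon)$. For large $C_1$, Theorem 2(i) applies with failure probability $\delta/3$. ∎
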